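\documentclass[final]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\ep}{epi-Lipschitzian}
\newcommand{\R}{{\mathbb R}}
\newcommand{\A}{{\mathcal A}}
\newcommand{\bd}{\operatorname{bd}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pf}[1]{\noindent{\bf Proof of #1.}}

\begin{document}
\title{Smooth normal representations of epi-Lipschitzian sets in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $E$ be a separable or reflexive Banach space with a Lipschitz $C^k$ bump function. A closed set $M\subset E$ is \ep{} if and only if $M=\{x\mid f(x)\le 0\}$ for a $1$-Lipschitz function $f$ which is $C^k$ off the boundary of $M$ and satisfies, at each boundary point,
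$$
0\notin\partial f(x),\qquad \partial f(x)=\partial\Delta_M(x),\qquad N_M(x)=\R_+\partial f(x).
$$
Here $\Delta_M$ is the signed distance and $N_M$ is Clarke's normal cone. The bump function is necessary, and for $k=1$ all reflexive spaces are covered. We also characterize, among all Banach spaces, those in which every closed \ep{} set has a nondegenerate representation that is $C^k$ off the boundary.
\end{abstract}
\maketitle

\section{Introduction and results}\label{s1}

A set is \ep{} when, near each of its points and in suitable linear coordinates, it is the region above a Lipschitz graph. The notion is due to Rockafellar \cite{ro}.

\begin{definition}
A subset $M$ of a real Banach space $E$ is \ep{} if for each $x\in M$ one can find a Banach space $F$, an isomorphism $A:E\to F\times\R$ and a Lipschitz function $\Phi:F\to\R$ such that $M$ and $A^{-1}(\{(\xi,t)\mid\Phi(\xi)\le t\})$ coincide near $x$.
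\end{definition}

Czarnecki and Gudovich \cite[Theorem 1]{CG} prove that a closed subset $M$ of a Banach space is \ep{} exactly when $M=\{f\le0\}$ for a locally Lipschitz function $f$ whose generalized gradient does not contain $0$ on the boundary $\bd M$. Czarnecki and Thibault \cite{CT} treat normed spaces and study the representation by the signed distance. In $\R^n$ more is true. Cornet and Czarnecki \cite{CC1} find a function $f$ which is also $C^\infty$ off $\bd M$, and whose generalized gradient spans the normal cone. They approximate $M$ by smooth sets with control of the normals \cite{CC2}, a method that is useful for the existence of equilibria.

We establish both additional properties in infinite dimension, and we determine the spaces in which a smooth representation is always possible.

Throughout, $E\ne\{0\}$, $k\in\{1,2,\dots\}\cup\{\infty\}$, and $C^k$ is meant in the Fr\'echet sense. A bump function is a real function with nonempty bounded support. We leave aside the trivial sets $M=\emptyset$ and $M=E$. For a locally Lipschitz function $f$, Clarke's directional derivative and generalized gradient \cite{cl} are
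$$
f^0(x,v)=\limsup_{y\to x,\ t\downarrow0}\frac{f(y+tv)-f(y)}t,\qquad
\partial f(x)=\{q\in E^*\mid \langle q,\cdot\rangle\le f^0(x,\cdot)\}.
$$
Clarke's normal cone is written $N_M(x)$, and $d_M$ is the distance to $M$. The signed distance $\Delta_M=d_M-d_{E\setminus M}$ is $1$-Lipschitz, and $|\Delta_M|=d_{\bd M}$.

\begin{theorem}[smooth normal representation]\label{t1}
Let $E$ be a separable or reflexive Banach space with a Lipschitz $C^k$ bump function, and let $M\subset E$ be closed. The following are equivalent:\\
(i) $M$ is \ep;\\
(ii) some $1$-Lipschitz function $f:E\to\R$ satisfies
$$
\begin{array}{lll}
(rep)&\mbox{(set representation)}&M=\{x\mid f(x)\le0\},\\
(nd)&\mbox{(nondegeneracy)}&0\notin\partial f(x)\mbox{ for }x\in\bd M,\\
(sm)&\mbox{(smoothness)}&f\mbox{ is }C^k\mbox{ on }E\setminus\bd M,\\
(nr)&\mbox{(normal representation)}&\partial f(x)=\partial\Delta_M(x)\mbox{ and}\\
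&&N_M(x)=\R_+\partial f(x)\mbox{ for }x\in\bd M.
\end{array}
$$
Moreover, given $\varepsilon\in(0,1)$, one can require in (ii) that
\begin{equation}\label{close}
|f-\Delta_M|\le\varepsilon\min\{1,\Delta_M^2\}.
\end{equation}
\end{theorem}

The norm of $E$, which defines $\Delta_M$ and the Lipschitz constant, need not be smooth. The implication $(ii)\Rightarrow(i)$ is contained in \cite[Theorem 1]{CG}. We prove the converse in Section~\ref{s2}, with the help of the following known fact: if $M$ is closed and \ep, then
\begin{equation}\label{known}
0\notin\partial\Delta_M(x)\quad\mbox{and}\quad N_M(x)=\R_+\partial\Delta_M(x)\qquad\mbox{for }x\in\bd M.
\end{equation}
The first assertion is \cite[Proposition 3.10]{CK}. The second follows by polarity, since Clarke's tangent cone is the polar cone of $\partial\Delta_M(x)$ \cite{BK}; see also \cite{CG,CT}.

The second theorem concerns arbitrary Banach spaces. As in \cite{JS}, $E$ has \emph{property $(*^k)$} if there is $C\ge1$ such that every $1$-Lipschitz function $E\to\R$ is a uniform limit of $C$-Lipschitz functions of class $C^k$.

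\begin{theorem}[spaces with smooth representations]\label{t2}
For a Banach space $E$, the following are equivalent:\\
(i) $E$ has property $(*^k)$;\\
(ii) every closed \ep{} set $M\subset E$ admits a Lipschitz function $f:E\to\R$ satisfying (rep), (nd) and (sm);\\
(iii) the same holds with $f$ only locally Lipschitz.\\
If $E$ is weakly compactly generated, (nr) can be added in (ii). The three assertions imply that $E$ has a Lipschitz $C^k$ bump function, and they are equivalent to this when $E$ is separable or reflexive.
\end{theorem}

As a consequence of Theorem~\ref{t1}, smooth normal approximations in the spirit of \cite{CC2} exist in infinite dimension.

\begin{corollary}\label{c1}
Let $E$ be as in Theorem~\ref{t1} and let $M$ be closed and \ep. There is a nondecreasing family of closed sets $(M_t)_{0<|t|\le1}$ such that:\\
(a) $\bd M_t$ is a (possibly empty) $C^k$ hypersurface contained in $\{|\Delta_M|\le|t|\}$;\\
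(b) $\bigcap_{t>0}M_t=M$ and $\bigcup_{t<0}M_t=\operatorname{int}M$;\\
(c) if $t_n\to0$, $x_n\in\bd M_{t_n}$ and $x_n\to x$, then every weak$^*$ cluster point of the outer unit normals to $M_{t_n}$ at $x_n$ belongs to $N_M(x)\setminus\{0\}$.
\end{corollary}

\begin{remark}
We refer to \cite{DGZ} for the existence of bump functions. Theorem~\ref{t1} applies with $k=1$ to every reflexive space and to every space with separable dual. It applies with $k=\infty$ to Hilbert spaces of any dimension, to $L^p(\mu)$ for even $p$, and to $c_0$. The space $c_0(\Gamma)$ is weakly compactly generated and has $(*^\infty)$ \cite{HJ1}, so Theorem~\ref{t2} gives all four conditions there. On the other hand, by Theorem~\ref{t2}, (sm) cannot be added to the theorem of \cite{CG} in $\ell^1$ or $C[0,1]$, even for $k=1$. In $\ell^p$, $1<p<2$, it can be added for $k=1$ but not for $k=2$. We do not know whether $(*^k)$ yields (nr) in every Banach space.
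\end{remark}

In $\R^n$, smooth representations are obtained by convolution, which keeps gradients in the convex hull of nearby generalized gradients; see \cite{CC1,CR}. In a Hilbert space and for $k=1$, the Lasry--Lions regularization \cite{LL} can play this role. For other spaces, the approximation theorems we know control the \emph{norm} of the derivative. Separable spaces with a Lipschitz $C^k$ bump function have $(*^k)$ \cite{HJ2}; see also \cite{FK} on weakly compactly generated spaces. For $k=1$, Lipschitz constants can be preserved in superreflexive spaces \cite{Jo}. Deville and Mudarra \cite{DM} preserve boundary values and Lipschitz constants in Hilbert spaces and in $c_0(\Gamma)$. A bound on $\|f'\|$ gives neither (nd) nor (nr), for which the derivative has to stay near a prescribed convex set, in general not symmetric and not containing $0$. Lemmas~\ref{dir}, \ref{improve} and \ref{approx} supply this control.

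\begin{remark}
The construction in Section~\ref{s2} applies to every closed set $M$, and so to sets that are \ep{} only at some points. It always gives a $1$-Lipschitz $f$ with (rep), (sm), \eqref{close} and $\partial f=\partial\Delta_M$ on $\bd M$.
\end{remark}

\begin{remark}
According to Wang's recent preprint \cite[Corollary 1.4]{Wa}, a $C^1$ function on an open subset of a Hilbert space can be approximated, together with its derivative and within any positive continuous error, by a real analytic function. In the proof of Lemma~\ref{constr}, one may use Lemma~\ref{glue} and then this result, each with error $\eta/2$. In a Hilbert space, the function $f$ of Theorem~\ref{t1} is then real analytic off $\bd M$. Nothing else in this paper depends on \cite{Wa}.
\end{remark}

\section{Proof of Theorem~\ref{t1}}\label{s2}

We first approximate Lipschitz functions by smooth ones with derivatives near a given convex set. We then do so for a slight modification of $\Delta_M$, on balls that shrink towards $\bd M$.

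Balls $B(x,r)$ are open, $B^*$ is the closed unit ball of $E^*$, and $\sigma_S(v)=\sup_{q\in S}\langle q,v\rangle$ for $S\subset E^*$. The letter $K$ always denotes a nonempty convex weak$^*$ compact subset of $E^*$. A function $g$ is \emph{$K$-Lipschitz} if $g(y)-g(x)\le\sigma_K(y-x)$ for all $x,y$ in its domain. It is \emph{$S$-approximable} on an open set $U$ if it is the uniform limit on $U$ of functions $h\in C^k(U)$ with $h'(U)\subset S$. We set
$$
\A(K)=\{g:E\to\R\mid g\mbox{ is }(K+\delta B^*)\mbox{-approximable on }E\mbox{ for all }\delta>0\}.
$$
Fix a nondecreasing $C^\infty$ function $\theta:\R\to[0,1]$, equal to $0$ on $(-\infty,\frac13]$ and to $1$ on $[\frac23,\infty)$. We shall use the following property of $E$.

\smallskip
(P) \emph{For each open $W\subset E$ there are countably many Lipschitz $C^k$ functions $b_n:E\to[0,1]$, with closed supports contained in $W$, such that the interiors of the sets $\{b_n=1\}$ cover $W$.}
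\smallskip

The first two lemmas are standard partition of unity arguments; compare \cite{HJ2,JS,DM}.

\begin{lemma}\label{glue}
Assume (P). Let $\Omega=\bigcup_iU_i$ with each $U_i$ open, let $g:\Omega\to\R$ be $S_i$-approximable on $U_i$ for each $i$, and let $\eta:\Omega\to(0,\infty)$ be lower semicontinuous. There is $h\in C^k(\Omega)$ such that, for $x\in\Omega$,
$$
|h(x)-g(x)|\le\eta(x),\qquad h'(x)\in\operatorname{co}\Big(\bigcup_{i:\,x\in U_i}S_i\Big)+\eta(x)B^*.
$$
\end{lemma}

\pf{Lemma~\ref{glue}} By Stone's theorem, $(U_i)$ has an open refinement $\bigcup_{m\ge1}\mathcal V_m$ in which each family $\mathcal V_m$ is disjoint. Apply (P) to the countably many open sets $\{\eta>1/l\}\cap\bigcup\mathcal V_m$, and list all the resulting functions as $(b_n)_{n\ge1}$. Each $b_n$ is supported in one of these sets, say $W_n$, and $\eta>c_n$ on $W_n$ for a constant $c_n>0$. The functions
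$$
\psi_n=b_n\prod_{j<n}(1-b_j)
$$
are Lipschitz and form a locally finite $C^k$ partition of unity on $\Omega$. With $\varepsilon_n=2^{-n}c_n/(1+\operatorname{Lip}\psi_n)$ we have
\begin{equation}\label{weights}
\sum_n\varepsilon_n\big(\psi_n+\|\psi_n'\|\big)\le\eta\quad\mbox{on }\Omega.
\end{equation}
The set $W_n$ is a disjoint union of open sets, each inside some $U_i$. Working on each of them, we find $h_n\in C^k(W_n)$ with $|h_n-g|\le\varepsilon_n$ and $h_n'(x)\in\bigcup_{i:\,x\in U_i}S_i$. Put $h=\sum\psi_nh_n$. As $\sum\psi_n'=0$,
$$
h'=\sum_n\psi_nh_n'+\sum_n(h_n-g)\psi_n',
$$
and \eqref{weights} gives both conclusions. \qed

\begin{lemma}\label{balls}
Suppose that, for some $C$, every $1$-Lipschitz function on $E$ is $CB^*$-approximable on every ball. Then $E$ has (P), $(*^k)$, and a Lipschitz $C^k$ bump function. In particular $(*^k)$ implies (P).
\end{lemma}

\pf{Lemma~\ref{balls}} Given an open set $W$, let $\rho_n$ be the distance to the complement of $W\cap B(0,n)$. Take a Lipschitz $C^k$ function $h_n$ on $B(0,n+1)$ with $|h_n-n\rho_n|\le\frac14$, and extend $b_n=\theta\circ h_n$ by zero. Then $b_n$ is supported in $\{n\rho_n\ge\frac1{12}\}$ and equals $1$ on $\{n\rho_n>1\}$. This proves (P), and a bounded $W$ gives a bump function. Lemma~\ref{glue} gives $(*^k)$ with constant $C+1$. \qed

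\medskip
Finitely many directional derivatives can be controlled by averaging.

\begin{lemma}\label{dir}
Assume $(*^k)$ with constant $C$. Let $K\subset B^*$, let $g:E\to\R$ be $K$-Lipschitz, let $v_1,\dots,v_m\in E$ and $\delta>0$. Then $g$ is $S$-approximable on $E$, where
$$
S=\{q\in CB^*\mid\langle q,v_j\rangle\le\sigma_K(v_j)+\delta\mbox{ for }1\le j\le m\}.
$$
\end{lemma}

\pf{Lemma~\ref{dir}} For $\tau>0$, take a $C$-Lipschitz $u\in C^k(E)$ with $|u-g|\le\delta\tau/2$, and put
$$
h(x)=\int_{[0,1]^m}u\Big(x+\tau\sum_jt_jv_j\Big)\,dt.
$$
The domain of integration is compact, so $h$ is $C^k$. It is $C$-Lipschitz and tends uniformly to $g$ as $\tau\to0$. Integrating in $t_j$ shows that $\langle h'(x),v_j\rangle$ is an average of quotients $(u(y+\tau v_j)-u(y))/\tau$, each at most $\sigma_K(v_j)+\delta$. \qed

\medskip
The next lemma passes from one direction to all the directions of a reflexive space. The idea is to smooth only a small fraction of $g$ at a time, controlling the one direction in which the error accumulated so far could grow to first order. Ekeland's principle replaces the iteration.

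\begin{lemma}\label{improve}
Assume $(*^k)$ with constant $C$. Let $R$ be a reflexive space and $T:R\to E$ a bounded linear operator. Let $K\subset B^*$ and let $g:E\to\R$ be $K$-Lipschitz. For every $\delta>0$, $g$ is $S_\delta$-approximable on $E$, where
$$
S_\delta=\{q\in(C+\delta)B^*\mid\dist(T^*q,T^*K)\le\delta\}.
$$
In particular, $g\in\A(K)$ if $E$ is reflexive.
\end{lemma}

\pf{Lemma~\ref{improve}} Since $\delta$ is arbitrary, we may renorm $R$. By Troyanski's theorem, $R$ has an equivalent locally uniformly convex norm, and its dual norm is then Fr\'echet differentiable off the origin (see \cite{DGZ}). We use such a norm, scaled so that $\|T\|\le1$. For $p\in E^*$ and $t\in[0,1]$, put
\begin{gather*}
N(p)=\big(\delta^2+\|T^*p\|^2\big)^{1/2},\qquad
\Psi(p,t)=\min_{\kappa\in K}N\big(p-(1-t)\kappa\big),\\
\varphi(p)=\max\{\Psi(p,0),\,\|p\|-C\}.
\end{gather*}
The minimum is attained because $N$ is weak$^*$ lower semicontinuous. The functions $N$ and $\varphi$ are convex and $1$-Lipschitz, and $\Psi$ is continuous. Moreover $N$ is Fr\'echet differentiable, and by reflexivity its derivative at any point is an element of $T(R)\subset E$. Define
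$$
V(p,t)=\inf\{c\mid p+tg\mbox{ is }\{\varphi\le c\}\mbox{-approximable on }E\}.
$$
Since $g$ is $CB^*$-approximable, $V$ is finite and $|V(p,t)-V(p',t')|\le\|p-p'\|+C|t-t'|$. Clearly $V(p,0)\le\varphi(p)$. It is enough to prove $V(0,1)\le2\delta$, for then $g$ is $S_{3\delta}$-approximable.

\smallskip
\emph{Claim. If $g$ is $S$-approximable on $E$, with $S$ bounded, and $0<s\le t$, then}
\begin{equation}\label{dp}
V(p,t)\le\sup_{q\in S}V(p+sq,t-s).
\end{equation}
Let $c>c'$ be greater than the right-hand side. Take $u\in C^k(E)$ with $u'(E)\subset S$, and let $G=p+su+(t-s)g$. Given $x\in E$, write, with $q=u'(x)$,
$$
G=\big[p+sq+(t-s)g\big]+s(u-q).
$$
The bracket is $\{\varphi\le c'\}$-approximable. The last term is $C^k$, and near $x$ its derivative has norm at most $c-c'$. Thus $G$ is $\{\varphi\le c\}$-approximable near every point. As $\{\varphi\le c\}$ is convex, Lemma~\ref{glue} gives, for every constant $\eta>0$, a function $h\in C^k(E)$ with $|h-G|\le\eta$ and $\varphi(h')\le c+\eta$. Finally $|G-(p+tg)|\le|u-g|$, which can be made uniformly small. Hence $V(p,t)\le c$, and the claim follows.

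\smallskip
Set $D(p,t)=V(p,t)-\Psi(p,t)-\delta t$. Since $\Psi(0,1)=\delta$, we must show $D(0,1)\le0$. Suppose not. The set
$$
\Sigma=\{(p,t)\in E^*\times[0,1]\mid\|p\|\le C(1-t),\ D(p,t)\ge D(0,1)\}
$$
is closed and contains $(0,1)$. Ekeland's principle, applied to the function $(p,t)\mapsto t$ on $\Sigma$, gives $(p,t)\in\Sigma$ such that
$$
t-t'\le\frac{\|p-p'\|+|t-t'|}{C+2}\qquad\mbox{for all }(p',t')\in\Sigma.
$$
In particular,
\begin{equation}\label{ek}
(p+sq,t-s)\notin\Sigma\qquad\mbox{if }s>0\mbox{ and }\|q\|\le C.
\end{equation}
We have $t>0$: otherwise $\|p\|\le C$ gives $V(p,0)\le\varphi(p)=\Psi(p,0)$, so that $D(p,t)\le0$.

Choose $\kappa\in K$ such that $e=p-(1-t)\kappa$ satisfies $N(e)=\Psi(p,t)$. Let $v=N'(e)\in E$, and choose $\kappa'\in K$ with $\langle\kappa',v\rangle=\sigma_K(v)$. By Lemma~\ref{dir}, $g$ is $S$-approximable for
$$
S=\{q\in CB^*\mid\langle q-\kappa',v\rangle\le\delta/4\}.
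$$
Note that $(1-t)\kappa+s\kappa'\in(1-t+s)K$. By the Fr\'echet differentiability of $N$ at $e$, there is $s\in(0,t]$ such that, for all $q\in S$,
$$
\Psi(p+sq,t-s)\le N\big(e+s(q-\kappa')\big)\le\Psi(p,t)+\delta s/2.
$$
By \eqref{dp}, some $q\in S$ satisfies $V(p+sq,t-s)\ge V(p,t)-\delta s/2$. For this $q$ we get $D(p+sq,t-s)\ge D(p,t)$ and $\|p+sq\|\le C(1-t+s)$, which contradicts \eqref{ek}. \qed

\medskip
We now turn to lattice operations. The members of $\A(K)$ are $K$-Lipschitz, the class is closed under uniform limits, $-\A(K)=\A(-K)$, and $\A(K)+\A(K')\subset\A(K+K')$. It is closed under finite maxima and minima. Indeed, $\max\{s,t\}$ is the uniform limit, as $\tau\downarrow0$, of $\frac12\big(s+t+\sqrt{(s-t)^2+\tau}\big)$, whose partial derivatives are nonnegative with sum $1$. Under (P), Lemma~\ref{glue} shows that the class is \emph{local}: a function which agrees near each point with a member of $\A(K)$ is in $\A(K)$.

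A family $(w_\alpha)$ of functions indexed by ordinals is called \emph{continuous} if $\alpha\mapsto w_\alpha(x)$ is continuous in the order topology for each $x$. The use of jumps in the next proof is borrowed from the smooth renormings of Talagrand and Haydon; see \cite{Ha}.

\begin{lemma}\label{ord}
Assume (P). If $(w_\alpha)_{\alpha\le\gamma}$ is a continuous family in $\A(K)$, then $\max_{\alpha\le\gamma}w_\alpha$ and $\min_{\alpha\le\gamma}w_\alpha$ belong to $\A(K)$.
\end{lemma}

\pf{Lemma~\ref{ord}} By symmetry it suffices to treat $w=\max w_\alpha$. Let $K\subset cB^*$. Put $J_\gamma=1$ and $J_\alpha=\min\{1,(w_\alpha-w_{\alpha+1})^+\}$ for $\alpha<\gamma$. For $\delta>0$, the functions $w_\alpha+\delta J_\alpha$ belong to $\A(K+2c\delta B^*)$, and their supremum $w^\delta$ satisfies $w\le w^\delta\le w+\delta$.

Fix $x$. By compactness of $[0,\gamma]$ there is a largest $\beta$ with $w_\beta(x)=w(x)$, and then $j=J_\beta(x)>0$. The set $I=\{\alpha\mid J_\alpha(x)\ge j/2\}$ is finite, because an increasing sequence in $I$ would contradict continuity at its supremum. At $x$, the term of index $\beta$ exceeds every term of index outside $I$ by at least $\delta j/2$. The terms have a common Lipschitz constant, so $w^\delta=\max_{\alpha\in I}(w_\alpha+\delta J_\alpha)$ near $x$. By locality, $w^\delta\in\A(K+2c\delta B^*)$. Letting $\delta\to0$ gives $w\in\A(K)$. \qed

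\medskip
The formula in the next proof is a transfinite form of the one used for the Kat\v etov--Tong insertion theorem \cite{To}.

\begin{lemma}\label{insert}
Assume (P), and let $g:E\to\R$ and $r>0$. Let $(\ell_\alpha)_{\alpha<\mu}$ and $(u_\alpha)_{\alpha<\mu}$ be continuous families in $\A(K)$ with $\ell_\alpha\le g+r$ and $u_\alpha\ge g-r$. Suppose that for each $x$ there is $\gamma<\mu$ such that $\ell_\gamma\ge u_\gamma$ near $x$. Then $|G-g|\le r$ for some $G\in\A(K)$.
\end{lemma}

\pf{Lemma~\ref{insert}} Put
$$
m_\alpha=\min_{\beta\le\alpha}u_\beta,\qquad w_\alpha=\min\{\ell_\alpha,m_\alpha\},\qquad G=\sup_{\alpha<\mu}w_\alpha.
$$
The families $(m_\alpha)$ and $(w_\alpha)$ are continuous, and they lie in $\A(K)$ by Lemma~\ref{ord}. Clearly $G\le g+r$. On an open set where $\ell_\gamma\ge u_\gamma$, we have $w_\gamma=m_\gamma\ge w_\alpha$ for all $\alpha\ge\gamma$. There, $G=\max_{\alpha\le\gamma}w_\alpha$ and $G\ge m_\gamma\ge g-r$. Lemma~\ref{ord} and locality give $G\in\A(K)$. \qed

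\begin{lemma}\label{approx}
Let $E$ be separable or reflexive, with a Lipschitz $C^k$ bump function. For every $K\subset B^*$, every $K$-Lipschitz function $g:E\to\R$ belongs to $\A(K)$. In particular $E$ has $(*^k)$ and (P).
\end{lemma}

\pf{Lemma~\ref{approx}} After translation, scaling and composition with $\theta$, we have a Lipschitz $C^k$ function $b:E\to[0,1]$ equal to $1$ on some ball $B(0,a)$, $0<a<1$, and to $0$ outside $B(0,1)$. The locally finite sum
$$
\nu(x)=\sum_{j\ge0}2^{j+1}\big(1-b(2^{-j}x)\big)
$$
is $C^k$, vanishes on $B(0,a)$, and satisfies $\nu(x)\ge\|x\|-1$. At each point at most $1+\log_2(1/a)$ terms have a nonzero derivative, so $\nu$ has a finite Lipschitz constant $\Lambda$. For $r>0$, the function $\nu_r(x)=r\nu(x/r)$ is $\Lambda$-Lipschitz, vanishes on $B(0,ar)$, and satisfies $\nu_r(x)\ge\|x\|-r$.

\smallskip
\emph{The separable case.} Property (P) follows from the Lindel\"of property, using translates and dilates of $b$. Let $(x_n)$ be dense in $E$. For a $1$-Lipschitz $g$, Lemma~\ref{insert} applies to the sequences $g(x_n)-\nu_r(\cdot-x_n)$ and $g(x_n)+\nu_r(\cdot-x_n)$. Letting $r\to0$ gives $g\in\A(\Lambda B^*)$. So $E$ has $(*^k)$ with some constant $C$, as is known from \cite{HJ2}.

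Next we show that $\sigma_K\in\A(K)$, by a weighting familiar from polyhedral renorming. A separable space with a $C^1$ bump function has a separable dual \cite{DGZ}, so $K$ contains a norm dense sequence $(p_n)_{n\ge1}$. For $\delta>0$, the sets $K_n=K\cap(p_n+\delta B^*)$ cover $K$. As $\sigma_{K_n}-p_n$ is $\delta$-Lipschitz, $\sigma_{K_n}\in\A(K+C\delta B^*)$. The function
$$
\sigma^\delta=\sup_n\,(\sigma_{K_n}+\delta/n)
$$
lies between $\sigma_K$ and $\sigma_K+\delta$. For each $x$ the supremum defining $\sigma_K(x)$ is attained, so $\sigma_K(x)=\sigma_{K_m}(x)$ for some $m$. On $B(x,\delta/(4m))$ the $m$-th term dominates all those of index $n\ge2m$. Hence $\sigma^\delta\in\A(K+C\delta B^*)$ by locality, and $\sigma_K\in\A(K)$ follows.

Now let $g$ be $K$-Lipschitz. The functions
$$
\ell_n(x)=g(x_n)-\sigma_K(x_n-x)+r,\qquad u_n(x)=g(x_n)+\sigma_K(x-x_n)-r
$$
belong to $\A(K)$. They satisfy $\ell_n\le g+r$ and $u_n\ge g-r$ on $E$, and $\ell_n\ge u_n$ on $B(x_n,r)$. By Lemma~\ref{insert}, with $r\to0$, $g\in\A(K)$.

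\smallskip
\emph{The reflexive case.} We argue by induction on the density character of $E$, identified with an initial ordinal $\mu$, which we may assume uncountable. By the theorem of Lindenstrauss, $E$ has a projectional resolution of the identity (see \cite[Chapter VI]{DGZ}). After reindexing, this gives linear projections $(P_\alpha)_{0\le\alpha\le\mu}$ such that $P_0=0$, $P_\mu$ is the identity, $\|P_\alpha\|\le1$, each map $\alpha\mapsto P_\alpha x$ is norm continuous, and $P_\alpha E$ has density character less than $\mu$ for $\alpha<\mu$. The lemma holds in these smaller spaces, since $b$ restricts to a bump function on each.

We first check (P). Let $W$ be open and $\rho=\min\{1,d_{E\setminus W}\}$. Fix integers $m,n\ge1$. For $\alpha<\mu$, choose a $2m$-Lipschitz $C^k$ function $h_\alpha$ on $P_{\alpha+1}E$ which is within $\frac14$ of $m\rho-2$, and put
$$
\phi_\alpha(x)=\theta\big(h_\alpha(P_{\alpha+1}x)\big)\;b\big(m(x-P_{\alpha+1}x)\big)\;\big[1-b\big(n(P_{\alpha+1}x-P_\alpha x)\big)\big].
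$$
These $C^k$ functions have a common Lipschitz constant and vanish on $\{\rho\le1/m\}$. Given $x$, continuity shows that $\|P_{\alpha+1}x-P_\alpha x\|<a/(2n)$ for all but finitely many $\alpha$, and for these $\alpha$ the function $\phi_\alpha$ vanishes on $B(x,a/(4n))$. Thus $\phi=(\phi_\alpha)_{\alpha<\mu}$ is a Lipschitz $C^k$ map into $c_0(\mu)$. This space has an equivalent norm $|\cdot|\ge\|\cdot\|_\infty$ which is $C^\infty$ off the origin \cite[Chapter V]{DGZ}. The function $b_{m,n}=\theta(|\phi|)$ is Lipschitz, $C^k$, and supported in $\{\rho\ge1/m\}\subset W$.

Let $x\in W\setminus\{0\}$, and take $m$ with $\rho(x)>4/m$ and $\|x\|>1/m$. The least $\beta$ with $\|x-P_\beta x\|<a/m$ is neither $0$ nor a limit ordinal. So $\beta=\alpha+1$, and $P_{\alpha+1}x\ne P_\alpha x$. For large $n$ we get $\phi_\alpha(x)=1$, hence $b_{m,n}=1$ near $x$. If $0\in W$, we add a dilate of $b$ to the family $(b_{m,n})$. This proves (P).

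Let $g$ be $1$-Lipschitz and $r>0$. For $\alpha<\mu$, put
$$
\ell_\alpha(x)=g(P_\alpha x)-\nu_r(x-P_\alpha x),\qquad u_\alpha(x)=g(P_\alpha x)+\nu_r(x-P_\alpha x).
$$
The induction hypothesis gives $g\circ P_\alpha\in\A(B^*)$, so these are continuous families in $\A((1+2\Lambda)B^*)$. They satisfy $\ell_\alpha\le g+r$ and $u_\alpha\ge g-r$. For each $x$ there is $\gamma<\mu$ with $\|x-P_\gamma x\|<ar$, and then $\ell_\gamma=u_\gamma$ near $x$. Lemma~\ref{insert}, with $r\to0$, gives $g\in\A((1+2\Lambda)B^*)$. Thus $E$ has $(*^k)$, and Lemma~\ref{improve} completes the induction. \qed

\medskip
We can now construct the representation. In what follows, up to the end of the proof of Lemma~\ref{constr}, $E$ is any Banach space and $M$ is any closed set other than $\emptyset$ and $E$. Fix $\varepsilon\in(0,1)$, write $Z=\bd M$, $\Delta=\Delta_M$, $d=|\Delta|$, and put
$$
\zeta(t)=\int_0^t\big(1-\varepsilon|s|e^{-s^2}\big)\,ds,\qquad g=\zeta\circ\Delta,\qquad
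\eta=\frac\varepsilon6\min\{1,d^2\}\,e^{-9d^2}.
$$
The function $g$ is $1$-Lipschitz and $|g-\Delta|\le\frac\varepsilon2\min\{1,d^2\}$. For $x\in Z$, the difference $g-\Delta$ is $r$-Lipschitz on $B(x,r)$ for every $r>0$, so $g^0(x,\cdot)=\Delta^0(x,\cdot)$. For $y\notin Z$, let
$$
U_y=B\big(y,d(y)/2\big),\qquad \eta_y=\inf_{U_y}\eta>0,\qquad K_y=\overline{\operatorname{co}}^{\,w^*}\bigcup_{w\in U_y}\partial g(w).
$$
If $z,w\in U_y$, then $d(z)/3\le d(w)\le3d(z)$, and so $0<\zeta'(\Delta(w))\le1-2\eta(z)$. Therefore
\begin{equation}\label{room}
K_y\subset\big(1-2\eta(z)\big)B^*\qquad\mbox{for all }z\in U_y.
\end{equation}
By Lebourg's mean value theorem \cite{cl}, $g$ is $K_y$-Lipschitz on $U_y$. It thus agrees on $U_y$ with
$$
g_y(z)=\inf_{w\in U_y}\big(g(w)+\sigma_{K_y}(z-w)\big),
$$
which is finite and $K_y$-Lipschitz on $E$.

\begin{lemma}\label{constr}
Assume (P), and let $L\ge1$. Suppose that, for each $y\notin Z$, $g$ is $S_y$-approximable on $U_y$, where $S_y+\eta(z)B^*\subset LB^*$ for all $z\in U_y$. Then there is an $L$-Lipschitz function $f$ satisfying (rep), (sm) and \eqref{close}, such that $f^0(x,v)=\Delta^0(x,v)$ whenever $x\in Z$, $v\in E$ and
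\begin{equation}\label{test}
\limsup_{y\to x,\ y\notin Z}\big(\sigma_{S_y}(v)-\sigma_{K_y}(v)\big)\le0.
\end{equation}
\end{lemma}

\pf{Lemma~\ref{constr}} Define $f$ on $E\setminus Z$ by Lemma~\ref{glue}, with the cover $(U_y)$ and the error $\eta$, and put $f=g=0$ on $Z$. Then (sm) and \eqref{close} hold. In particular $|f-\Delta|\le\varepsilon|\Delta|$, so $f$ is continuous and has the sign of $\Delta$. This gives (rep).

Suppose that, on a segment $[z,z+tv]$ with $t>0$, we have $g^0(\cdot,v)\le c$ everywhere and $\langle f',v\rangle\le c$ outside $Z$. Then
\begin{equation}\label{seg}
f(z+tv)-f(z)\le ct.
\end{equation}
This is clear if the segment misses $Z$. Otherwise, cut it at its first and last points in $Z$. On the two outer pieces apply the mean value theorem to $f$. On the middle piece, $f$ and $g$ have the same increment. Since $\|f'\|\le L$ outside $Z$, \eqref{seg} shows that $f$ is $L$-Lipschitz.

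Let $x$ and $v$ satisfy \eqref{test}, and let $c>c'>\Delta^0(x,v)=g^0(x,v)$. By upper semicontinuity, $g^0(\cdot,v)\le c'$ near $x$. If $z\in U_y$, then $U_y\subset B(x,3\|z-x\|)$. So for $z\notin Z$ close to $x$, we have $\sigma_{K_y}(v)\le c'$ whenever $z\in U_y$, and by \eqref{test}
$$
\langle f'(z),v\rangle\le\sup_{y:\,z\in U_y}\sigma_{S_y}(v)+\eta(z)\|v\|\le c.
$$
By \eqref{seg}, $f^0(x,v)\le c$. Hence $f^0(x,v)\le\Delta^0(x,v)$.

For the reverse inequality, let $c>f^0(x,v)$. If $m\in Z$, then $f(m)=0$ and $|f-\Delta|\le t^2\|v\|^2$ at $m\pm tv$. Thus, for $m\in Z$ near $x$ and small $t>0$,
\begin{equation}\label{bdry}
\Delta(m+tv)\le ct,\qquad-\Delta(m-tv)\le ct.
\end{equation}
We deduce that $\Delta(z+tv)-\Delta(z)\le ct$ for all $z$ near $x$ and small $t>0$. If $\Delta(z)\ge0$, use
$$
\Delta(z+tv)\le\Delta(m+tv)+\|z-m\|\le ct+\|z-m\|
$$
with points $m\in Z$ such that $\|z-m\|\to d(z)=\Delta(z)$; these points are near $x$. If $\Delta(z+tv)\le0$, use in the same way
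$$
-\Delta(z)\le-\Delta(m-tv)+\|z+tv-m\|\le ct+\|z+tv-m\|
$$
with $\|z+tv-m\|\to-\Delta(z+tv)$. In the remaining case there is $s\in(0,t)$ with $m=z+sv\in Z$, and \eqref{bdry} gives $\Delta(z+tv)\le c(t-s)$ and $-\Delta(z)\le cs$. Hence $\Delta^0(x,v)\le c$. \qed

\medskip
To finish the proof of Theorem~\ref{t1}, take $S_y=K_y+\eta_yB^*$. Lemma~\ref{approx}, applied to $g_y$, shows that $g$ is $S_y$-approximable on $U_y$. By \eqref{room}, Lemma~\ref{constr} applies with $L=1$. Since $\eta_y\le d(y)^2$, condition \eqref{test} holds for all $x\in Z$ and $v\in E$. So $\partial f=\partial\Delta_M$ on $\bd M$. If $M$ is \ep, (nd) and (nr) now follow from \eqref{known}. \qed

\medskip
\pf{Corollary~\ref{c1}} Take $f$ from Theorem~\ref{t1} with $\varepsilon=\frac12$, so that $|\Delta_M|\le2|f|$. The function
$$
\lambda(x)=\min\big\{1,\max\{|f(x)|,\dist(0,\partial f(x))\}\big\}
$$
is positive by (nd). It is lower semicontinuous, because $\dist(0,\partial f(x))=\sup_{\|v\|\le1}(-f^0(x,v))$. Using \eqref{weights} with $\Omega=E$ and $\lambda/2$ in place of $\eta$, we get a positive $C^k$ function $w=\sum\varepsilon_n\psi_n$ with $w+\|w'\|\le\lambda/2$. Put $M_t=\{f\le tw\}$. Then (b) is clear.

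Where $f=tw$ with $0<|t|\le1$, we have $0<|f|\le\lambda/2$. So $f$ is $C^k$ there, $\|f'\|\ge\lambda$, and $\|f'-tw'\|\ge\lambda/2$. The implicit function theorem and the bound $|\Delta_M|\le2|t|w\le|t|$ give (a).

In (c), $x\in\bd M$ by (a), and the normals are $q_n/\|q_n\|$ with $q_n=f'(x_n)-t_nw'(x_n)$. The norms $\|q_n\|$ are bounded above and away from $0$. Every weak$^*$ cluster point of $(q_n)$ lies in $\partial f(x)$, by upper semicontinuity of $f^0$. We conclude by (nd) and (nr). \qed

\section{Proof of Theorem~\ref{t2}}\label{s3}

The statements on bump functions are contained in Lemmas~\ref{balls} and~\ref{approx}, and $(ii)\Rightarrow(iii)$ is trivial.

We prove $(i)\Rightarrow(ii)$ with the notation of Lemma~\ref{constr}. Let $C$ be the constant in $(*^k)$; property (P) holds by Lemma~\ref{balls}. By \eqref{known}, the open sets $\{\Delta^0(\cdot,v)<0\}$, $v\in E$, cover $Z$. By paracompactness of their union, there are a point-finite family $(O_j)$ of open sets covering $Z$ and vectors $v_j$ such that $\Delta^0(\cdot,v_j)<0$ on $O_j$. Put
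$$
S_y=\{q\in CB^*\mid\langle q,v_j\rangle\le\sigma_{K_y}(v_j)+\eta_y\mbox{ for all }j\mbox{ with }y\in O_j\}.
$$
By Lemma~\ref{dir} applied to $g_y$, we can use Lemma~\ref{constr} with $L=C+1$. If $x\in Z\cap O_j$, then \eqref{test} holds for $v=v_j$. So $f^0(x,v_j)<0$, which gives (nd).

If $E$ is weakly compactly generated, there are a reflexive space $R$ and a bounded operator $T:R\to E$ with dense range \cite{DFJP}. We then take instead
$$
S_y=\{q\in(C+1)B^*\mid\dist(T^*q,T^*K_y)\le\eta_y\}.
$$
By Lemma~\ref{improve}, we can use Lemma~\ref{constr} with $L=C+2$. For $w\in R$ we have $\sigma_{S_y}(Tw)\le\sigma_{K_y}(Tw)+\eta_y\|w\|$, so \eqref{test} holds for all $x\in Z$ and $v\in T(R)$. The continuous functions $f^0(x,\cdot)$ and $\Delta^0(x,\cdot)$ agree on a dense set, hence everywhere. With \eqref{known}, this gives (nd) and (nr).

\medskip
It remains to prove $(iii)\Rightarrow(i)$. Both assertions are invariant under isomorphisms, so we take $E=F\times\R$ with the norm $\|y\|+|t|$. We may assume $F\ne\{0\}$, since $\R$ has $(*^k)$. Let $B$ be the open unit ball of $F$. Assertion (iii) provides no uniform constant, and we obtain one by accumulating small copies of all the presumed counterexamples at a single boundary point.

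\begin{lemma}\label{sep}
Assume (iii). There is $C$ such that, for every nonempty $A\subset B$ and every $s>0$, some $C^k$ function $\chi:B\to[0,1]$ satisfies
$$
\chi=0\mbox{ on }A,\qquad\chi=1\mbox{ on }B\cap\{d_A\ge s\},\qquad\|\chi'\|\le C/s.
$$
\end{lemma}

\pf{Lemma~\ref{sep}} Otherwise, for each $n\ge1$, some pair $(A_n,s_n)$ admits no such function with $C=n$. Fix a unit vector $e\in F$, and put
$$
z_n=2^{-n}e,\qquad r_n=2^{-n}/10,\qquad Q=\{0\}\cup\bigcup_n(z_n+r_nA_n).
$$
The ball $z_n+r_nB$ is at distance more than $2r_n$ from $0$ and from the other balls $z_m+r_mB$. Hence
\begin{equation}\label{copies}
d_Q(z_n+r_ny)=r_nd_{A_n}(y)\qquad\mbox{for }y\in B.
\end{equation}
The set $M=\{(y,t)\mid d_Q(y)\le t\}$ is closed and \ep, and $0\in\bd M$. Let $f$ be given by (iii), and let $\varphi(y)=f(y,0)$. Then $\varphi$ is continuous, vanishes on $\overline Q$, is positive and $C^k$ outside $\overline Q$, and is $L$-Lipschitz near $0$ for some $L$.

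By (nd), there are a unit vector $v\in E$ and $\alpha>0$ with $f^0(0,v)<-\alpha$. For $x\notin M$ near $0$, the number $t=f(x)/\alpha$ is small and positive, so $f(x+tv)\le f(x)-\alpha t=0$. Thus $d_M(x)\le f(x)/\alpha$. Moreover $d_M(y,0)\ge d_Q(y)$, because $(y,t)\mapsto d_Q(y)-t$ is $1$-Lipschitz and nonpositive on $M$. Therefore $\varphi\ge\alpha d_Q$ near $0$.

For large $n$, consider
$$
\chi(y)=\theta\left(\frac{\varphi(z_n+r_ny)}{\alpha r_ns_n}\right),\qquad y\in B.
$$
This function vanishes near every $y$ with $z_n+r_ny\in\overline Q$. So it is $C^k$ and vanishes on $A_n$. By \eqref{copies} it equals $1$ where $d_{A_n}\ge s_n$, and $\|\chi'\|\le\|\theta'\|_\infty L/(\alpha s_n)$. This is a contradiction as soon as $n\ge\|\theta'\|_\infty L/\alpha$. \qed

\begin{lemma}\label{hyper}
Assume (iii). Then $F$ has $(*^k)$.
\end{lemma}

\pf{Lemma~\ref{hyper}} Let $g$ be $1$-Lipschitz on $F$; we may assume $\inf_Bg=0$. Fix $s>0$. For $j\ge1$, let $\chi_j$ be given by Lemma~\ref{sep} for $A=B\cap\{g\le js\}$. Then $\chi_j=0$ for large $j$, and we put $h=s\sum_j\chi_j$. Let $y\in B$, and let $i\ge0$ satisfy $is\le g(y)<(i+1)s$. We have $\chi_j(y)=1$ for $j<i$ and $\chi_j(y)=0$ for $j>i$. These are extreme values, so $\chi_j'(y)=0$ for $j\ne i$. Hence $|h(y)-g(y)|\le2s$ and $\|h'(y)\|\le C$. By translation and dilation, such approximations exist on every ball of $F$ with the same $C$, and Lemma~\ref{balls} applies. \qed

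\medskip
Finally we pass from $F$ to $E$. Let $C'$ be the constant in $(*^k)$ for $F$, let $g$ be $1$-Lipschitz on $F\times\R$, and let $s>0$. For $j\in\mathbb Z$, choose a $C'$-Lipschitz $h_j\in C^k(F)$ with $|h_j-g(\cdot,js)|\le s$. The functions $\lambda_j(t)=\theta(t/s-j+1)-\theta(t/s-j)$ form a partition of unity on $\R$. Each $\lambda_j$ is supported in $\{|t-js|<s\}$, and $|\lambda_j'|\le\|\theta'\|_\infty/s$. The $C^k$ function
$$
h(y,t)=\sum_j\lambda_j(t)h_j(y)
$$
satisfies $|h-g|\le2s$, $\|D_yh\|\le C'$, and
$$
|D_th(y,t)|=\Big|\sum_j\lambda_j'(t)\big(h_j(y)-g(y,t)\big)\Big|\le4\|\theta'\|_\infty.
$$
The bounds on the derivatives do not depend on $s$ or $g$, so $E$ has $(*^k)$. \qed

\end{document}
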